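\documentclass[12pt]{article}
\usepackage[margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\W}{\mathsf W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dep}{dep}

\title{The price of closing the ODE-SDE gap\\ in score-based diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trained diffusion model can be sampled with a stochastic differential equation (SDE) or an ordinary differential equation (ODE), and the two give different distributions. A small Fokker--Planck residual is known to be sufficient for closing this gap, but penalising the residual has been seen to damage the samples. We prove that a small residual is also necessary. For a regular potential network of any architecture, the Wasserstein gap over an interval of noise levels bounds the residual, with an optimal exponent and a constant independent of the dimension. We deduce that the damage cannot be avoided in two large classes of networks, however they are trained. Analytic networks that take time as an ordinary input are forced to blur their samples, and they return pure noise in the limit of zero gap. Networks with receptive field of radius $R$ can have gap and sampling error at most $\zeta$ on stationary, reflection-invariant data only if the data are within $O(\zeta^{1/(2R)-\eta})$ of having independent pixels, for every $\eta>0$. This holds uniformly in the image size, and the exponent $1/(2R)$ is optimal.
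\end{abstract}

\section{Introduction}

Score-based diffusion models \cite{song} generate data by reversing a noising process. One trained network defines two samplers, the reverse SDE and the probability flow ODE. With the exact score and prior they have the same marginals. With a learned score they do not. This matters because likelihoods and latent codes are computed with the ODE, while samples are often drawn with the SDE.

Deveney, Stanczuk, Kreusser, Budd and Sch\"onlieb \cite{source} studied this gap for potential networks, whose score is the gradient of a learned scalar function. They bounded the Wasserstein distance between the two marginals by the residual of the network in the Fokker--Planck equation, and they used the residual as a training penalty. In their experiments a heavier penalty reduced the gap, but it smoothed the samples and made the SDE steadily worse. They suggested that a fixed architecture cannot be expected to meet both objectives.

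Two questions remain. Does the residual explain the gap, or is it only an upper bound? Is the loss of quality a side effect of one penalty, or is it a cost of closing the gap by any means? The questions are linked, since a way of closing the gap that bypassed the Fokker--Planck equation might have no cost.

\textbf{Our contributions}: Let $\gamma$ be the largest Wasserstein 2-distance per coordinate between the ODE and SDE marginals on a fixed time interval. The interval may be short and the prior is arbitrary.
\begin{enumerate}
\item We prove a converse to the bound of \cite{source}. If the score has $k$ bounded derivatives along the sampler, its Fokker--Planck residual is $O(\gamma^{(k-1)/(k+1)})$ (Theorem~\ref{thm:converse}). The exponent is optimal. The constant is independent of the dimension, and no log-concavity or mixing assumption is made.
\item We show that analytic networks, such as softplus networks with $t$ as an input, must blur. For any variance below that of the stationary noise, the output is within a power of $\gamma$ of a Gaussian convolution with that variance. As $\gamma\to0$ the output tends to the noise itself (Theorem~\ref{thm:blur}).
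\item For potentials with receptive field of radius $R$ and any smooth time embedding, we prove the trade-off
\[
\text{dependence between the pixels of the data}\ \le\ C_\eta\,(\gamma+\text{SDE error})^{\frac1{2R}-\eta}
\]
for stationary, reflection-invariant data with any number of channels (Theorem~\ref{thm:local}). The exponent is optimal, and the inequality fails for networks that are not gradients.
\end{enumerate}
The constants depend on regularity bounds for the network, as in \cite{source}. Some restriction on the network is needed for any trade-off, since the exact score has neither gap nor error.

\subsection{Related work}

The quantitative results we know of go from the residual to the samples. Besides \cite{source} and its conditional version \cite{chen}, these include the likelihood bounds of \cite{lai}, which build on \cite{lu}, and the self-consistency bound of \cite{shen} for Fokker--Planck solvers. The consequences of an exactly vanishing residual are examined in \cite{lai,daras}, and \cite{niemann} is an empirical study of residuals and regularisers for image models. The works \cite{cont,zhou} show that a small score error alone does not control the ODE sampler. None of these results bounds the residual by the gap or shows that closing the gap has a cost.

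Local score models are studied in \cite{kamb,gottwald,hu}. In particular, \cite{gottwald} proves that for strongly log-concave Markov fields the localisation error decays exponentially in the radius. Theorem~\ref{thm:local} is a lower bound, and it concerns arbitrary learned potentials and their two samplers. It is known that certain divergence-free changes to a score are invisible in the marginals \cite{horvat,khelifa}, and our last example uses this.

Several ideas in the proofs are classical. Deducing equilibrium from the dissipation of free energy goes back at least to \cite{holley}. We make this quantitative with the HWI inequality \cite{ov} and an interpolation inequality of Kallman--Rota type \cite{kr}. The folding argument in Section~\ref{sec:local} is inspired by reflection positivity \cite{fils}, and the extremal example uses Butterworth's polynomials \cite{butter}. The trade-off itself resembles locking in finite elements \cite{locking}, where a good approximation space becomes a poor one once a constraint is enforced.

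\subsection{Outline}

Section~\ref{sec:setup} introduces the dynamics and their mean-field equations. Section~\ref{sec:results} proves the three theorems. Section~\ref{sec:examples} gives examples that test their exponents and hypotheses. A comparison lemma is proved in the appendix.

\section{Score-based diffusion models}\label{sec:setup}

\subsection{Notation and particle dynamics}

We write $|x|$ for the Euclidean norm on $\R^d$, $D^2$ for the Hessian and $\Delta$ for the Laplacian. Errors are measured per coordinate: for a random vector $Z$ and laws $\mu,\nu$ on $\R^d$,
\[
\|Z\|=\big(d^{-1}\Ex|Z|^2\big)^{1/2},\qquad \W(\mu,\nu)=d^{-1/2}W_2(\mu,\nu).
\]
The forward SDE is the Ornstein--Uhlenbeck process $dx_t=-x_t\,dt+dW_t$. The usual variance-preserving and variance-exploding processes reduce to it by rescaling space and time. We write $P_t\mu$ for its law at time $t$ when started from $\mu$, and $\cN=N(0,\frac12I)$ for its stationary law.

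A \emph{potential} is a function $u\in C^\infty(\R^d\times[0,T])$ whose derivatives have polynomial growth. The prior $\pi$ is any law with finite moments of all orders. The two samplers start from $\pi$ at time $T$ and run backwards:
\[
dX_t=-\big(X_t+\nabla u(X_t,t)\big)dt+d\bar W_t,\qquad\qquad
\frac{dY_t}{dt}=v(Y_t,t),\quad v=-x-\tfrac12\nabla u .
\]
Their marginals are $p^{SDE}_t$, which we abbreviate to $\rho_t$, and $p_t^{ODE}$. The \emph{ODE-SDE gap} is
\[
\gamma=\sup_{0\le t\le T}\W\big(p^{ODE}_t,p^{SDE}_t\big).
\]

\subsection{The residual and the assumptions}

Define the operators
\[
\cL=\partial_t-(x+\nabla u)\cdot\nabla-\tfrac12\Delta,\qquad \cA\psi=\nabla\cdot\psi+\nabla u\cdot\psi ,
\]
where $\cL$ acts on vector fields componentwise. By It\^o's formula, $\frac d{dt}\Ex F(X_t,t)=\Ex\cL F(X_t,t)$. The log-Fokker--Planck residual is
\[
r=\partial_tu-d-x\cdot\nabla u-\tfrac12|\nabla u|^2-\tfrac12\Delta u=\partial_tu+\cA v .
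\]
Adding a function of $t$ to $u$ changes neither sampler. The gap can therefore only control $\nabla r=\cL\nabla u-\nabla u$, which is the score-Fokker--Planck residual of \cite{lai,source}. We set
\[
e=\nabla u-\nabla\log\rho,\qquad Q_0=e,\qquad Q_j=\cL^{j-1}\nabla r\quad(j\ge1).
\]
Thus $e$ is the mismatch between the network and the score of its own SDE marginals. For a vector field $F$ we write $\|F\|_t=\|F(X_t,t)\|$, and we put $E(t)=\|e\|_t$.

\begin{assumptions}\label{ass:basic}
Let $k\ge2$ be an integer, $K\ge1$ and $\beta=\frac{k-1}{k+1}$. For all $t\in[0,T]$:
\begin{enumerate}
\item[(i)] the operator norm of $D^2u$ is at most $K$;
\item[(ii)] $\|X_t\|\le K$ and $\|Q_j\|_t\le K$ for $1\le j\le k$;
\item[(iii)] $\|\nabla r(Z,t)-\nabla r(X_t,t)\|\le K(h+h^\beta)$ for every random vector $Z$ coupled with $X_t$, where $h=\|Z-X_t\|$.
\end{enumerate}
\end{assumptions}

Nothing here is assumed small. Condition (iii) holds if $\nabla r$ is $K$-Lipschitz. In Section~\ref{sec:local} we verify these assumptions, for every $k$, for smooth fully connected and convolutional networks.

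\begin{remark}
Since $\pi$ is arbitrary, $[0,T]$ can be any window within a longer run, with $0$ the time at which sampling stops. Indeed, restart both samplers from the SDE marginal at the top of the window. By (i) the ODE flow is Lipschitz, so the gap on the window grows by at most a constant factor. In particular, our results are not caused by a mismatch between the prior and the noised data.
\end{remark}

\subsection{Mean-field equations}

For $t<T$ the law $\rho_t$ has a smooth positive density. Its Fokker--Planck equation has the two forms
\begin{equation}\label{eq:fp}
\partial_t\rho=-\nabla\cdot\big(\rho\,(v-\tfrac12e)\big)=\nabla\cdot(x\rho)+\tfrac12\Delta\rho+\nabla\cdot(\rho e).
\end{equation}
Comparing the transition laws with Gaussians by Girsanov's theorem gives $\int\rho_{T-\tau}\log\rho_{T-\tau}\le O(\log\frac1\tau)$ as $\tau\to0$. Finite entropy and a square-integrable drift imply that the Fisher information is integrable on $[0,T-\tau]$ \cite[Theorem 7.4.1]{bkrs}. Hence, for almost every $t$ and all smooth $\psi$ with derivatives of polynomial growth,
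\begin{equation}\label{eq:stein}
\Ex\,\cA\psi(X_t,t)=\Ex\,(e\cdot\psi)(X_t,t).
\end{equation}
Let $\cF_t(\mu)=\int(\log\mu-u(\cdot,t))\,d\mu$. The chain rule for the entropy \cite[Chapter 10]{ags}, with \eqref{eq:fp} and \eqref{eq:stein}, gives
\begin{equation}\label{eq:entropy}
\frac{d}{dt}\cF_t(\rho_t)=-\Ex\big[\partial_tu+e\cdot(v-\tfrac12e)\big]=\tfrac12\Ex|e(X_t,t)|^2-\Ex\,r(X_t,t).
\end{equation}
In particular $\int_0^{T-\tau}E^2\,dt=O(\log\frac1\tau)$, with a constant that may depend on the model.

Now fix $t_1<T$ and restart the ODE from $Y_{t_1}=X_{t_1}$. Let $\tilde\rho_t$ be the law of $Y_t$ and $\tilde e=\nabla u-\nabla\log\tilde\rho$. The change of variables formula gives
\begin{equation}\label{eq:transport}
(\partial_t+v\cdot\nabla)(u-\log\tilde\rho)=r,\qquad\text{so}\qquad \frac d{dt}\cF_t(\tilde\rho_t)=-\Ex\,r(Y_t,t).
\end{equation}
Taking the gradient and using Gronwall's inequality, we obtain for $t\le t_1$
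\begin{equation}\label{eq:etilde}
\|\tilde e(Y_t,t)\|\le \exp\big(2K(t_1-t)\big)\Big(E(t_1)+\int_t^{t_1}\|\nabla r(Y_s,s)\|\,ds\Big).
\end{equation}
The laws $\tilde\rho_t$ and $p_t^{ODE}$ are transported by the same Lipschitz flow, so
\begin{equation}\label{eq:restart}
\W(\tilde\rho_t,\rho_t)\le C\gamma\qquad(0\le t\le t_1),
\end{equation}
where $C$ depends only on $K$ and $T$.

Finally, suppose that a continuous curve of laws with bounded second moments solves $\partial_t\mu=\nabla\cdot(x\mu)+\frac12\Delta\mu+\nabla\cdot(\mu\xi)$ on $[t_0,t_2]$. Then
\begin{equation}\label{eq:coupling}
\W(\mu_{t_2},P_{t_2-t_0}\mu_{t_0})\le\int_{t_0}^{t_2}d^{-1/2}\|\xi(\cdot,t)\|_{L^2(\mu_t)}\,dt.
\end{equation}
Indeed, if the right side is finite, the superposition principle \cite{trevisan} gives a weak solution of $dZ=-(Z+\xi)dt+dW$ with marginals $\mu_t$. Compare it with the forward SDE driven by the same noise. We may apply \eqref{eq:coupling} to $\rho$ with $\xi=e$, and to $\tilde\rho$ with $\xi=\tilde e/2$.

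\section{Theoretical results on the ODE-SDE gap}\label{sec:results}

\subsection{The gap controls the Fokker--Planck residual}

\begin{theorem}\label{thm:converse}
Let Assumptions~\ref{ass:basic} hold and let $\gamma\le1$. There is a constant $C$, depending only on $k$, $K$ and $T$, such that for all $0<\tau<T/2$
\[
\Big(\int_\tau^{T-\tau}\|e\|_t^2\,dt\Big)^{1/2}\le \frac C\tau\,\gamma^{\frac k{k+1}},\qquad
\Big(\int_\tau^{T-\tau}\|\nabla r\|_t^2\,dt\Big)^{1/2}\le \frac C{\tau^2}\,\gamma^{\frac{k-1}{k+1}}.
\]
\end{theorem}

\begin{proof}
We show that $\gamma$ and the norms of $Q_0,\dots,Q_k$ form a log-convex sequence, up to constants. Put
\[
N_\tau(F)=\Big(\int_\tau^{T-\tau}\|F\|_t^2dt\Big)^{1/2},\qquad A_j=\sup_{0<\tau<T/2}\tau^{j+1}N_\tau(Q_j).
\]
By \eqref{eq:entropy} we have $A_0<\infty$, and by (ii) we have $A_1,\dots,A_k\le C$.

\textbf{Step I: the gap bounds the dissipation.} Let $0\le t_0<t_1<T$ with $E(t_1)<\infty$, and restart the ODE at $t_1$. Subtracting \eqref{eq:transport} from \eqref{eq:entropy} gives
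\begin{equation}\label{eq:identity}
\frac12\int_{t_0}^{t_1}\Ex|e(X_t,t)|^2dt=\cF_{t_0}(\tilde\rho_{t_0})-\cF_{t_0}(\rho_{t_0})+\int_{t_0}^{t_1}\!\!\int r\,d(\rho_t-\tilde\rho_t)\,dt .
\end{equation}
Couple $X_t$ and $Y_t$ optimally. By \eqref{eq:restart} and (iii), every convex combination $Z$ of them satisfies
\begin{equation}\label{eq:near}
\|\nabla r(Z,t)\|\le\|Q_1\|_t+C\gamma^\beta .
\end{equation}
Therefore $d^{-1}\int r\,d(\rho_t-\tilde\rho_t)\le C\gamma(\|Q_1\|_t+\gamma^\beta)$.

For the boundary term we use the HWI inequality \cite{ov} in the form
\[
\cF_t(\mu)-\cF_t(\nu)\le W_2(\mu,\nu)\,\|\nabla\log\mu-\nabla u\|_{L^2(\mu)}+\tfrac K2W_2(\mu,\nu)^2 .
\]
It follows from displacement convexity of the entropy and from (i), and it does not require $\exp(u)$ to be integrable. Apply it with $\mu=\tilde\rho_{t_0}$ and $\nu=\rho_{t_0}$, and use \eqref{eq:etilde}, \eqref{eq:restart} and \eqref{eq:near}. After division by $d$, identity \eqref{eq:identity} yields
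\begin{equation}\label{eq:dissipation}
\int_{t_0}^{t_1}E^2\,dt\le C\gamma\Big(E(t_1)+\int_{t_0}^{t_1}\|Q_1\|_t\,dt+\gamma^\beta\Big).
\end{equation}
Take $t_0=\tau$ and average over $t_1\in[T-\tau,T-\tau/2]$. This gives
\[
N_\tau(e)^2\le C\gamma\big(\tau^{-1/2}N_{\tau/2}(e)+N_{\tau/2}(Q_1)+\gamma^\beta\big),
\]
and multiplying by $\tau^2$ we obtain
\begin{equation}\label{eq:A0}
A_0^2\le C\gamma\,(A_0+A_1+\gamma^\beta).
\end{equation}

\textbf{Step II: the mismatch bounds the residual.} For a smooth vector field $\psi$, the product rule gives
\begin{align*}
\cL(\nabla\cdot\psi)&=\nabla\cdot(\cL\psi+\psi)+\operatorname{tr}(D^2u\,D\psi),\\
\cL(\nabla u\cdot\psi)&=\nabla u\cdot(\cL\psi+\psi)+\psi\cdot\nabla r-\operatorname{tr}\big((D^2u)^{\top}D\psi\big).
\end{align*}
The traces cancel because $D^2u$ is symmetric, so
\[
\cL\cA\psi=\cA(\cL\psi+\psi)+\psi\cdot\nabla r .
\]
Let $\langle F,G\rangle=d^{-1}\int_0^T\Ex(F\cdot G)(X_t,t)\,dt$, with associated norm $N_0$. Suppose that $\psi$ has derivatives of polynomial growth and vanishes near $t=0$ and $t=T$. Then the left side integrates to zero, and \eqref{eq:stein} gives
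\begin{equation}\label{eq:weak}
\langle\psi,\nabla r\rangle=-\langle e,\cL\psi+\psi\rangle .
\end{equation}
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[\tau,T-\tau]$ and supported in $[\tau/2,T-\tau/2]$, with $|\chi'|\le C/\tau$ and $|\chi''|\le C/\tau^2$. The choice $\psi=\chi Q_1$ gives
\[
N_\tau(Q_1)^2\le N_{\tau/2}(e)\big(N_{\tau/2}(Q_2)+C\tau^{-1}N_{\tau/2}(Q_1)\big).
\]
Multiplying by $\tau^4$, we obtain
\begin{equation}\label{eq:A1}
A_1^2\le CA_0(A_1+A_2).
\end{equation}

\textbf{Step III: interpolation.} For $\psi$ as above, integrating $\cL|\psi|^2=2\psi\cdot\cL\psi-|D\psi|^2$ shows that $\langle\psi,\cL\psi\rangle\ge0$. Hence $\lambda N_0(\psi)\le N_0((\cL+\lambda)\psi)$ for all $\lambda>0$. Replacing $\psi$ by $(\cL-\lambda)\psi$ gives
\[
N_0(\cL\psi)\le2\lambda N_0(\psi)+\lambda^{-1}N_0(\cL^2\psi).
\]
For $2\le j\le k-1$ take $\psi=\chi Q_{j-1}$ and $\lambda=\kappa/\tau$, and multiply by $\tau^{j+1}$. Then
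\[
A_j\le C\kappa A_{j-1}+C\kappa^{-1}(A_{j-1}+A_j+A_{j+1})\qquad\text{for all }\kappa>0 .
\]
Let $B_j=\gamma+A_0+\dots+A_j$. Optimising over $\kappa$ and recalling \eqref{eq:A0} and \eqref{eq:A1}, we find
\[
B_0^2\le C\gamma(B_1+\gamma^\beta),\qquad B_j^2\le CB_{j-1}B_{j+1}\quad(1\le j\le k-1),\qquad B_k\le C .
\]
If $\gamma=0$ then $B_0=B_1=0$. Suppose that $\gamma>0$ and $B_1\ge\gamma^\beta$. Then the ratios $B_0/\gamma,\,B_1/B_0,\dots,B_k/B_{k-1}$ are nondecreasing up to constant factors. Each of the last $k-1$ ratios is therefore at least $c(B_1/\gamma)^{1/2}$. Thus $B_1(B_1/\gamma)^{(k-1)/2}\le C$. In all cases $B_1\le C\gamma^\beta$, and then $B_0^2\le C\gamma^{1+\beta}=C\gamma^{2k/(k+1)}$.
\end{proof}

For comparison, we record the known direction \cite{source,shen} in the same norms.

\begin{proposition}\label{prop:direct}
Let Assumptions~\ref{ass:basic} hold and let $\pi$ have a positive $C^1$ density. Then $E(t)\le E(T)+\int_t^T\|\nabla r\|_s\,ds$ and $\gamma\le C\int_0^TE\,dt$, where $C$ depends only on $K$ and $T$.
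\end{proposition}

\begin{proof}
For the first inequality we may assume $E(T)<\infty$. Take as reference measure Brownian motion on $[t,T]$ with Lebesgue initial distribution. By the Girsanov and It\^o formulas, the path of $X$ has density
\[
\exp\Big(u(\omega_t,t)+\int_t^Tr(\omega_s,s)\,ds+\log\pi(\omega_T)-u(\omega_T,T)\Big).
\]
The reference measure is invariant under adding a constant vector to the path. The derivative of the density in such a direction is integrable. Integration by parts therefore gives
\[
e(X_t,t)=\Ex\Big[e(X_T,T)-\int_t^T\nabla r(X_s,s)\,ds\ \Big|\ X_t\Big],
\]
which proves the first inequality. By \eqref{eq:fp} and superposition \cite[Theorem 8.2.1]{ags}, $\rho$ is carried by integral curves of $v-\frac12e$. Gronwall's inequality then proves the second.
\end{proof}

Under the terminal condition $\pi\propto\exp u(\cdot,T)$ of \cite{source} we have $E(T)=0$. For any sequence of such models with the same $k,K,T$, in any dimensions, we conclude that
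\[
\gamma\to0\quad\Longleftrightarrow\quad\int_0^T\|\nabla r\|_t^2\,dt\to0 .
\]
Here (ii) controls the two end intervals omitted in Theorem~\ref{thm:converse}.

\subsection{The price of closing the gap for analytic networks}

A network that receives $t$ as an input is also defined at negative times. If it nearly solves the Fokker--Planck equation at positive times, analyticity makes it nearly solve the equation at negative times too. Its output has then already been noised.

\begin{assumptions}\label{ass:analytic}
The potential is smooth on $\R^d\times\R$, and the operator norm of $D^2u$ is at most $K$ there. For some $a>0$, the fields $v$ and $\nabla r$ extend holomorphically to $\{\max_i|\operatorname{Im}x_i|<a,\ |\operatorname{Im}t|<a\}$, where they satisfy $\max_i|v_i|\le K$ and $|\nabla r|\le K(\sqrt d+|x|)$.
\end{assumptions}

For example, let $u=-|x|^2+\phi$, so that $v=-\frac12\nabla\phi$. Let $\phi$ be a feedforward network of any width and depth, with softplus, tanh, SiLU or GELU activations, whose inputs are $x$ and either $t$ or sinusoidal features of $t$. These activations have bounded derivatives on a complex strip. Assumptions~\ref{ass:analytic} follow by induction over the layers, with $a$ and $K$ determined by the architecture and a bound on the weights.

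\begin{theorem}\label{thm:blur}
Let Assumptions~\ref{ass:basic} with $k=2$ and Assumptions~\ref{ass:analytic} hold, and let $\gamma\le\frac12$. There are $c,C>0$, depending only on $a$, $K$ and $T$, with the following property. For every $S>0$ there is a law $\mu$ such that
\begin{equation}\label{eq:blur}
\W\Big(p_0^{SDE},\ \mu*N\big(0,\tfrac12(1-\exp(-2S))I\big)\Big)\le C\exp(CS)\,\gamma^{\,c\exp(-CS)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:noise}
\W\big(p_0^{SDE},\cN\big)\le C\big(\log(1/\gamma)\big)^{-c}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step I: continuation of the residual.} By Theorem~\ref{thm:converse} there is $t_1\in[T/2,3T/4]$ with $E(t_1)\le C\gamma^{2/3}$. Restart the ODE at $t_1$ and solve it for all real times. Since $|v_i|\le K$, each trajectory extends holomorphically to the strip $|\operatorname{Im}t|<a/K$. There it satisfies $|\operatorname{Im}(Y_t)_i|<a$ and $|Y_t|\le|X_{t_1}|+K\sqrt d\,|t-t_1|$. Hence $g(t)=\nabla r(Y_t,t)$ is a holomorphic function on this strip with values in the square-integrable random vectors, and $\|g(t)\|\le C(1+|t|)$.

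Theorem~\ref{thm:converse} and \eqref{eq:near} give $\int_{T/4}^{T/2}\|g\|\,dt\le C\gamma^{1/3}$. By Cauchy's estimate $g$ is Lipschitz on $[T/4,T/2]$, so $\|g\|\le C\gamma^{1/6}$ on this segment. Let $\omega$ be the harmonic measure of the segment in the strip slit along it. The function $\log\|g(t)/(t+2\mathrm ia)\|$ is subharmonic and bounded above. The two-constants theorem \cite[Section 4.3]{ransford} therefore gives
\[
\|g(t)\|\le C(1+|t|)\,\gamma^{\omega(t)/6}.
\]
The function $\omega$ is continuous and positive on $[0,T]$. Harnack's inequality along a chain of discs then gives $\omega(t)\ge c\exp(-C|t|)$ for all real $t\le T$.

\textbf{Step II: sampling past time zero.} By \eqref{eq:etilde}, for $-S\le t\le0$,
\[
\|\tilde e(Y_t,t)\|\le C\exp(CS)\,\gamma^{\,c\exp(-CS)}.
\]
By \eqref{eq:coupling} and \eqref{eq:restart}, a bound of the same form holds for $\W(\rho_0,P_S\tilde\rho_{-S})$. This is \eqref{eq:blur}, with $\mu$ the law of $\exp(-S)Y_{-S}$.

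Since $\|Y_{-S}\|\le C(1+S)$, we also have $\W(P_S\tilde\rho_{-S},\cN)\le C(1+S)\exp(-S)$. For small $\gamma>0$, the choice $S=(2C)^{-1}\log\log(1/\gamma)$ proves \eqref{eq:noise}. For $\gamma=0$ let $S\to\infty$. For the remaining values of $\gamma$ use $\|X_0\|\le K$.
\end{proof}

\begin{remark}
The blur is not caused by the bound on $v$. Suppose only that the potential is real analytic on $\R^d\times\R$, with Hessian bounded on bounded time intervals, and that $\gamma=0$. Then \eqref{eq:identity} gives $e=0$, and \eqref{eq:weak} gives $\nabla r=0$, first on $(0,T)$ and then for all times. Step II gives $p_0^{SDE}=P_S\tilde\rho_{-S}$ for every $S$. By L\'evy's continuity theorem, $p_0^{SDE}=\mu*\cN$ for some law $\mu$.
\end{remark}

\subsection{The price of closing the gap for local networks}\label{sec:local}

A time embedding with a singularity, such as the logarithm of the noise level, avoids Theorem~\ref{thm:blur}. We now give a second obstruction, which uses the network only on $[0,T]$.

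Let $V=(\mathbb Z/N\mathbb Z)^m$ be a grid of $n=N^m$ pixels $x_i\in\R^q$, so that $d=qn$. Write $|i-j|_\infty$ for the maximum distance on $V$ and $\nabla_i$ for the gradient in $x_i$. We call a law or a function \emph{symmetric} if it is invariant under the translations and coordinate reflections of $V$. These maps move pixels and do not act on the channels. The dependence of a law $p$ is
\[
\dep(p)=\inf_\nu\W(p,\nu^{\otimes V}),
\]
where $\nu$ ranges over laws on $\R^q$. Fix a positive definite $q\times q$ matrix $\Sigma$ and let $G_t=P_t\big(N(0,\Sigma)^{\otimes V}\big)=N(0,\Sigma_t)^{\otimes V}$.

\begin{assumptions}\label{ass:local}
The potential is $u=\log G_t+\phi$. For an integer $R\ge1$, each $\nabla_i\phi$ depends only on $t$ and the pixels $x_j$ with $|i-j|_\infty\le R$. For every $l\ge0$ there is $K_l$ such that, for all $i$, the partial derivatives of $\nabla_i\phi$ of order $l$ in $(x,t)$ are bounded by $K_l$, and $\int|x_i|^l\,d\pi\le K_l$.
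\end{assumptions}

The term $\log G_t$ is the usual Gaussian skip connection \cite{karras}. The assumptions on $\phi$ hold for a convolutional network with bounded weights and the activations listed above, summed over output pixels. Weight sharing is not required. The case $N=1$, $q=d$ covers fully connected networks.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass:local} hold with $N>6R$. Let $p_0$ be a symmetric law, and suppose that $\zeta=\gamma+\W(p_0^{SDE},p_0)\le1$. Then for every $0<\eta<\frac1{2R}$,
\[
\dep(p_0)\le C\,\zeta^{\frac1{2R}-\eta},
\]
where $C$ depends only on $\eta,R,m,q,T,\Sigma$ and the $K_l$. In particular, if $u$ and $\pi$ are symmetric and $\gamma\le1$, then $\dep(p_0^{SDE})\le C\gamma^{\frac1{2R}-\eta}$.
\end{theorem}

For the rest of this section, constants have the dependence stated in the theorem. For nonnegative quantities, with $A$ bounded by a constant, write $A\preceq B$ if $A\le C_\eta B^{1-\eta}$ for every $\eta\in(0,1)$. This relation is transitive, and by Jensen's inequality it is preserved by averaging. By considering the case $A\ge B$ one also sees that
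\begin{equation}\label{eq:cancel}
A^2\preceq AB+B^2\quad\text{implies}\quad A\preceq B .
\end{equation}

Let $\Lambda_i=\{j:|i-j|_\infty\le2R\}$. A vector field $F=(F_i)_{i\in V}$ is \emph{tame} if $F_i$ depends only on $(x_{\Lambda_i},t)$ and its derivatives of each order $l\ge0$ are bounded by $C_l(1+|x_{\Lambda_i}|)$. The field $\nabla r$ is tame, because
\[
r=\partial_t\phi-\tfrac12\Delta\phi-\tfrac12|\nabla\phi|^2+\sum_j\big((\Sigma_t^{-1}-I)x_j\big)\cdot\nabla_j\phi .
\]

We check that Assumptions~\ref{ass:basic} hold for every $k$, with $K$ independent of $N\ge1$. Condition (i) holds since each row of $D^2u$ has a bounded number of nonzero entries, all bounded. The drift of each pixel of $X_t$ is a linear function of that pixel plus a bounded term, so all moments of each pixel are bounded. The components of $Q_j$ are local and of polynomial growth, which gives (ii). For tame $F$ and $h_i=|x_{\Lambda_i}-y_{\Lambda_i}|$ we have
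\[
|F_i(y,t)-F_i(x,t)|\le Ch_i+C(1+|x_{\Lambda_i}|)\min(1,h_i).
\]
H\"older's inequality then gives, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:tame}
\|F(Z,t)-F(X_t,t)\|\le C_\eta(h+h^{1-\eta}),\qquad h=\|Z-X_t\|,
\end{equation}
which contains (iii).

We use the coordinates $z_i=\Sigma_t^{-1/2}x_i$, and we define
\[
[F_i]=\sup_{x,\ 0\le t\le T/2}|F_i(x,t)|\exp(-|z|^2/4),\qquad [F]^2=\frac1n\sum_i[F_i]^2,\qquad \cE^2=\int_0^{T/2}E^2\,dt .
\]
We will also use an elementary estimate. Let $\mathcal C$ be a convex set in a space of bounded dimension, with diameter at most $Ch$, that contains a ball $\mathcal B$ of radius $h$. Taylor's theorem and the equivalence of norms on polynomials give, for $j<l$,
\begin{equation}\label{eq:poly}
\sup_{\mathcal C}|D^jf|\le C_l\,h^{-j}\Big(\Big(\frac1{|\mathcal B|}\int_{\mathcal B}|f|^2\Big)^{1/2}+h^l\sup_{\mathcal C}|D^lf|\Big).
\end{equation}
The following lemma is proved in the appendix.

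\begin{lemma}\label{lem:compare}
Let Assumptions~\ref{ass:local} hold and let $F$ be tame. Then:
\begin{enumerate}
\item[(a)] $[F]^2\preceq\int_0^{T/2}t^5\big(\|F\|_t^2+E(t)^2\big)dt$.
\item[(b)] $\int_0^{T/2}\|F\|_t^2\,dt\preceq[F]^2+\cE^2$.
\item[(c)] Suppose each $F_i'$ is a sum of boundedly many terms, each a derivative of bounded order of some $F_j$ with $j\in\Lambda_i$, multiplied by a function bounded by $C(1+|x_{\Lambda_i}|)$. Then $[F']\preceq[F]$.
\end{enumerate}
\end{lemma}

The main step is a rigidity property of the residual. The term $|\nabla u|^2$ joins two interactions of range $\ell$ into one of range $2\ell$. On a mirror-symmetric image the leading such terms form a sum of squares, so they cannot cancel each other.

\begin{proposition}\label{prop:rigid}
Let $u$ be symmetric and satisfy Assumptions~\ref{ass:local} with $N>6R$. Let $s_i(x,t)$ be the value of $\nabla_iu$ after all pixels other than $x_i$ are set to zero. Then $[\nabla u-s]\preceq[\nabla r]^{1/(2R)}$.
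\end{proposition}

\begin{proof}
Let $\delta>0$ be any upper bound for $[\nabla r]$. We may assume that $\delta$ is small. Write $H_{ij}=\nabla_i\nabla_ju$ for the $q\times q$ blocks of the Hessian, with the Frobenius norm. Differentiating $r$ twice gives
\begin{equation}\label{eq:riccati}
\nabla_i\nabla_jr=(\cL-2)H_{ij}-\sum_{l\in V}H_{il}H_{lj}.
\end{equation}
Fix $\lambda\ge1$ such that $\varepsilon:=\delta^{1/(2R)}\exp(\lambda/2)\le1$. Then $\lambda\le\log(1/\delta)$. Below, $M\ge2$ denotes a factor of the form $C_\eta\delta^{-\eta}$, where $\eta>0$ can be taken as small as we wish. It absorbs powers of $\lambda$.

\textbf{Step I: a set of images that is closed under folding.} Call $\{l\in V:l_1=c\}$ the $c$-th column. Let $\mathcal K$ be the set of $z$ for which the sum of $|z_l|^2$ over any two adjacent columns is at most $2\lambda$. This set is convex and translation invariant. For $\ell\ge1$, let $a_\ell$ be the supremum of $|H_{ij}|$ over $z\in\mathcal K$, $t\le T/2$ and pairs $i,j$ whose columns are at distance at least $\ell$. Let $a_0\ge1$ be a constant bounding all blocks. Then $a_\ell$ is nonincreasing and vanishes for $\ell>R$.

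The projection of $\mathcal K$ onto the pixels in $\Lambda_i$ contains a ball of radius $\sqrt{2\lambda}$ and has diameter at most $C\sqrt\lambda$. Shrink this projection towards any one of its points, and take the product with a short time interval. This gives a set to which \eqref{eq:poly} applies, with $h$ a small power of $\delta$ and a high Taylor order. If the columns of $i$ and $j$ are at distance at least $\ell$, we conclude that
\begin{equation}\label{eq:derivs}
\text{all derivatives of $H_{ij}$ of order at most two are bounded on $\mathcal K$ by }M(a_\ell+\delta).
\end{equation}

\textbf{Step II: approximate log-convexity.} We claim that for $1\le\ell\le R$,
\begin{equation}\label{eq:logconvex}
a_\ell^2\le M\max\Big(\varepsilon^{2R},\ \max_{1\le p\le\ell}a_{\ell-p}\,a_{\ell+p}\Big).
\end{equation}
Since $a_{\ell+1}^2\le a_{\ell-1}a_{\ell+1}$, it is enough to bound $H_{ij}(z,t)$ for $z\in\mathcal K$, $i_1=0$ and $j_1=\ell$.

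Define $z^*$ by keeping columns $0,\dots,R$ of $z$, reflecting them onto columns $0,\dots,-R$, and setting all other pixels to zero. Then $z^*\in\mathcal K$. Among the pixels on which $H_{ij}$ depends, only those in columns $-R,\dots,-1$ have changed. For such a pixel $l$, the entries of $\nabla_lH_{ij}$ are entries of $\nabla_iH_{lj}$, and the columns of $l$ and $j$ are at distance at least $\ell+1$. By \eqref{eq:derivs} and the convexity of $\mathcal K$,
\begin{equation}\label{eq:fold}
|H_{ij}(z,t)-H_{ij}(z^*,t)|\le M(a_{\ell+1}+\delta).
\end{equation}

Let $j'$ be the reflection of $j$ in column $0$. We evaluate \eqref{eq:riccati} for the pair $(j',j)$ at $z^*$. The image $z^*$ is fixed by the reflection, so $H_{j'l}=H_{jl}=H_{lj}^\top$ at $z^*$ whenever $l_1=0$. Hence
\[
\operatorname{tr}\sum_{l_1=0}H_{j'l}H_{lj}=\sum_{l_1=0}|H_{lj}|^2\ge|H_{ij}(z^*,t)|^2 .
\]
The other terms in \eqref{eq:riccati} are bounded as follows.
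\begin{itemize}
\item A term of the sum with $|l_1|=p\ge1$ is at most $a_{\ell-p}a_{\ell+p}$ if $p\le\ell$, and at most $a_0a_{2\ell}$ otherwise. Only boundedly many of these terms are nonzero.
\item By \eqref{eq:derivs}, $|(\cL-2)H_{j'j}|\le M(a_{2\ell}+\delta)$.
\item The function $\nabla_{j'}\nabla_jr$ depends only on the pixels in $\Lambda_j\cap\Lambda_{j'}$. As $N>6R$, these lie in at most $4R-1$ consecutive columns, on which $|z^*|^2\le4R\lambda$. By Lemma~\ref{lem:compare}(c) and translation invariance, $|\nabla_{j'}\nabla_jr|\le M\delta\exp(R\lambda)=M\varepsilon^{2R}$.
\end{itemize}
These bounds, with \eqref{eq:fold} and $\delta\le\varepsilon^{2R}$, prove \eqref{eq:logconvex}.

\textbf{Step III: solving the inequalities.} Fix the value of $M$ in \eqref{eq:logconvex} and set $b_\ell=M^{\ell^2}\varepsilon^{-\ell}a_\ell$. Let $\ell\in\{0,\dots,R\}$ maximise $b_\ell$. If $\ell\ge1$, then \eqref{eq:logconvex} gives
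\[
b_\ell^2\le\max\Big(M^{1+2\ell^2}\varepsilon^{2R-2\ell},\ \max_{1\le p\le\ell}M^{1-2p^2}b_{\ell-p}b_{\ell+p}\Big)\le\max\big(M^{1+2R^2},\ b_\ell^2/M\big).
\]
In either case $\max_\ell b_\ell\le a_0M^{R^2+1}$. Therefore $a_1\le C_\eta\delta^{-\eta}\varepsilon$ for every $\eta>0$. The same argument applies along each coordinate axis of $V$.

Given $x$ and $i$, set the pixels outside $\Lambda_i$ to zero and take $\lambda=1+|z|^2/2$. If $\varepsilon\le1$, integrate the blocks $H_{ij}$, $j\ne i$, along the segment that sends all pixels other than $x_i$ to zero. This gives $|\nabla_iu-s_i|\le C_\eta\delta^{-\eta}\varepsilon$. If $\varepsilon>1$, the same bound holds because $|\nabla_iu-s_i|\le C$. Since $\varepsilon\le C\delta^{1/(2R)}\exp(|z|^2/4)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{Step I: the residual is small.} Theorem~\ref{thm:converse} applies for every $k$. Square its bounds and integrate them against $\tau^4\,d\tau$. This gives $\int_0^{T/2}t^5(\|\nabla r\|_t^2+E^2)\,dt\preceq\gamma^2$, so $[\nabla r]\preceq\gamma$ by Lemma~\ref{lem:compare}(a).

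Next take $t_0=0$ in \eqref{eq:dissipation} and average over $t_1\in[T/2,3T/4]$. With Theorem~\ref{thm:converse} this gives $\cE^2\le C\gamma\big(\gamma^\beta+\int_0^{T/2}\|\nabla r\|_t\,dt\big)$ for every $k$. Thus $\cE$ is bounded, and Lemma~\ref{lem:compare}(b) gives $\cE^2\preceq\gamma^2+\gamma\cE$. By \eqref{eq:cancel}, $\cE\preceq\gamma$.

\textbf{Step II: the network is almost symmetric.} By \eqref{eq:coupling}, $\W(\rho_t,P_tp_0)\preceq\zeta$ for $t\le T/2$. The law $P_tp_0$ is symmetric. For each symmetry $\sigma$ of the grid we can therefore couple $X_t$ with a vector $X_t'$ of density $\rho_t\circ\sigma$ so that $h:=\sup_{t\le T/2}\|X_t-X_t'\|\preceq\zeta$.

Let $u'=u\circ\sigma$, let $\cA'$ be the operator $\cA$ formed with $u'$, and let $\psi=\nabla(u-u')$. Both $\psi$ and $\Xi=\nabla\cA'\psi$ are tame, $\psi$ is Lipschitz, and $[\Xi]\preceq[\psi]$ by Lemma~\ref{lem:compare}(c). Since $|\psi|^2=\cA\psi-\cA'\psi$,
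\[
\Ex|\psi(X_t)|^2=\Ex\cA\psi(X_t)-\Ex\cA'\psi(X_t')+\Ex\big[\cA'\psi(X_t')-\cA'\psi(X_t)\big].
\]
Apply \eqref{eq:stein} to the first term and its image under $\sigma$ to the second. Apply \eqref{eq:tame} to $\Xi$ in the third. For almost every $t\le T/2$ we obtain
\[
\|\psi\|_t^2\le E(t)\big(2\|\psi\|_t+Ch\big)+h\big(\|\Xi\|_t+C_\eta h^{1-\eta}\big).
\]
Integrating in time and using Lemma~\ref{lem:compare}(a) and (b) gives $[\psi]^2\preceq\zeta[\psi]+\zeta^2$. Hence $[\psi]\preceq\zeta$, uniformly in $\sigma$.

Let $\bar u$ be the average of $u\circ\sigma$ over the symmetry group, and let $\bar r$ be its residual. Then $\bar u$ is symmetric and satisfies Assumptions~\ref{ass:local}, and $[\nabla u-\nabla\bar u]\preceq\zeta$. Lemma~\ref{lem:compare}(c) gives $[\nabla r-\nabla\bar r]\preceq\zeta$, so $[\nabla\bar r]\preceq\zeta$. Let $s$ be the field that Proposition~\ref{prop:rigid} associates with $\bar u$. Then $[\nabla u-s]\preceq\zeta^{1/(2R)}$, and by Lemma~\ref{lem:compare}(b),
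\begin{equation}\label{eq:pixelwise}
\int_0^{T/2}\big(\|\nabla u-s\|_t^2+E(t)^2\big)\,dt\preceq\zeta^{1/R}.
\end{equation}

\textbf{Step III: the pixels are almost independent.} By \eqref{eq:pixelwise} there is $t_1\in(0,T/2]$ with $\|\nabla\log\rho-s\|_{t_1}\preceq\zeta^{1/(2R)}$. The field $s(\cdot,t_1)$ is the score of a product law $\nu^{\otimes V}$, where the log-density of $\nu$ relative to $N(0,\Sigma_{t_1})$ is $C$-Lipschitz. Such a law $\nu$ is a Lipschitz image of a Gaussian, with a controlled constant \cite{fms}. Hence $\nu^{\otimes V}$ satisfies a logarithmic Sobolev inequality, and therefore Talagrand's inequality \cite{ov}, with constants independent of $n$. Together they give
\[
\W(\rho_{t_1},\nu^{\otimes V})\le C\|\nabla\log\rho-s\|_{t_1}\preceq\zeta^{1/(2R)}.
\]
Run the reverse SDE with score $s$ from $\nu^{\otimes V}$ at time $t_1$, using an optimal initial coupling and the same noise as $X$. Its pixels remain independent and identically distributed. As $s$ is Lipschitz, Gronwall's inequality and \eqref{eq:pixelwise} give $\dep(\rho_0)\preceq\zeta^{1/(2R)}$. Finally, $\dep(p_0)\le\dep(\rho_0)+\zeta$. For the last assertion of the theorem take $p_0=p_0^{SDE}$.
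\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The rates in Theorems~\ref{thm:converse} and~\ref{thm:blur}}

Let $u=-|x|^2+\alpha(t)\,\mathbf 1\cdot x$, where $\mathbf 1=(1,\dots,1)$, and let $\pi=N(m_T\mathbf 1,\frac12I)$. Both samplers have Gaussian marginals with covariance $\frac12I$. Their means $m^{SDE}\mathbf 1$ and $m^{ODE}\mathbf 1$ satisfy
\[
\dot m^{SDE}=m^{SDE}-\alpha,\qquad \dot m^{ODE}=-\tfrac12\alpha .
\]
Moreover $e=(\alpha-2m^{SDE})\mathbf 1$ and $\nabla r=(\dot\alpha+\alpha)\mathbf 1$.

First take $m_T=0$ and $\alpha=\omega^{-k}\sin(\omega(T-t))$ with $\omega\to\infty$. Assumptions~\ref{ass:basic} hold uniformly, and $\gamma=O(\omega^{-k-1})$. On any fixed interval, $e$ has size $\omega^{-k}$ and $\nabla r$ has size $\omega^{1-k}$. Both exponents in Theorem~\ref{thm:converse} are therefore optimal.

Next let $y=\varepsilon\exp(-t)$, $\alpha=2y(1-\exp(-1/y))$ and $m_T=\varepsilon\exp(-T)$. Then $|\alpha|\le2$ for $|\operatorname{Im}t|<\pi/2$, so the hypotheses of Theorem~\ref{thm:blur} hold uniformly as $\varepsilon\to0$. Both means equal $y+O(\exp(-1/\varepsilon))$. Thus $\gamma=O(\exp(-1/\varepsilon))$, while $\W(p_0^{SDE},\cN)\sim\varepsilon$. The rate in \eqref{eq:noise} must be logarithmic.

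Finally, if $m_T=0$, the two outputs coincide whenever $\int_0^T\alpha(t)(\exp(-t)-\frac12)\,dt=0$. So the gap at the single time $t=0$ cannot replace $\gamma$ in Theorem~\ref{thm:converse}.

\subsection{The exponent in Theorem~\ref{thm:local}}

Let $w_1,\dots,w_R$ be the roots of $1+w^{2R}$ in the upper half-plane. Write
\[
\prod_j(1-w/w_j)=\Pi_1(w)+\mathrm i\,\Pi_2(w)
\]
with real polynomials $\Pi_1,\Pi_2$ of degree at most $R$. Then $\Pi_1^2+\Pi_2^2=1+w^{2R}$ and $\Pi_2'(0)=\sum_j\operatorname{Im}w_j>0$. Take $q=2$, let $U$ average the two neighbours of a pixel along the first axis, and put
\[
J=\begin{pmatrix}\Pi_1(\varepsilon U)&\Pi_2(\varepsilon U)\\ \Pi_2(\varepsilon U)&-\Pi_1(\varepsilon U)\end{pmatrix},\qquad
J_0=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad \hat J=J\big(I+(\varepsilon U)^{2R}\big)^{-1/2}.
\]
The matrix $J$ has range $R$. The matrix $\hat J$ is symmetric, with $\hat J^2=I$ and $\hat J=J+O(\varepsilon^{2R})$ in operator norm.

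Let $p_0=N(0,2I+\hat J)$, which is a symmetric law. Put $\theta_t=\exp(-2t)$ and $\kappa_t=\frac12+\frac32\theta_t$. Then $P_tp_0$ has covariance $\kappa_tI+\theta_t\hat J$, and its score is
\begin{equation}\label{eq:gauss}
-\frac{\kappa_tI-\theta_t\hat J}{\kappa_t^2-\theta_t^2}\,x .
\end{equation}
Let $c_0$ be smooth, compactly supported and equal to the identity on $[-1,1]$. Apply $c(x)=\varepsilon^{-1}c_0(\varepsilon x)$ to each coordinate. Take $\Sigma=\operatorname{diag}(3,1)$, $\pi=P_Tp_0$ and
\[
\phi=\frac{\theta_t}{2(\kappa_t^2-\theta_t^2)}\;c(x)\cdot(J-J_0)\,c(x).
\]
Since $J-J_0=O(\varepsilon)$, Assumptions~\ref{ass:local} hold uniformly as $\varepsilon\to0$.

Under $P_tp_0$, the clipping affects a given component of the score with probability $O(\exp(-\varepsilon^{-2}/6))$. So $\nabla u$ differs from \eqref{eq:gauss} by $O(\varepsilon^{2R})$ per coordinate in $L^2(P_tp_0)$. By Gronwall's inequality both samplers stay within $O(\varepsilon^{2R})$ of $P_tp_0$, and hence $\zeta=O(\varepsilon^{2R})$.

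On the other hand, the covariance under $p_0$ between the first channel of a pixel and the second channel of its neighbour is $\frac12\Pi_2'(0)\varepsilon+O(\varepsilon^2)$. It vanishes for independent pixels. Its average over the grid is Lipschitz with respect to $\W$ on laws with bounded second moment per coordinate. Thus $\dep(p_0)\ge\varepsilon/C$, and the exponent $1/(2R)$ is optimal for every $R$.

\subsection{Networks that are not gradients}

Let $\Omega=\varepsilon\left(\begin{smallmatrix}0&-U\\U&0\end{smallmatrix}\right)$. This matrix is antisymmetric and anticommutes with $J_0$. Hence $\hat J=(I+\Omega)(I-\Omega)^{-1}J_0$ is again symmetric with $\hat J^2=I$. Define $p_0$ as before with this $\hat J$, let $p_t=P_tp_0$, and replace $\nabla u$ in both samplers by
\[
(I-\Omega)\nabla\log p_t=-\frac{\kappa_t(I-\Omega)-\theta_t(I+\Omega)J_0}{\kappa_t^2-\theta_t^2}\,x .
\]
This field has range one. Since $\nabla\cdot(\Omega\nabla p_t)=0$, both samplers started from $p_T$ have exactly the marginals $p_t$. Yet the field is not their score, and $\dep(p_0)\ge\varepsilon/C$. Clipping as above makes the coupling bounded and leaves $\zeta$ smaller than every power of $\varepsilon$. So Theorems~\ref{thm:converse} and~\ref{thm:local} both need the gradient structure.

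\section{Conclusions}

For regular potential networks, the ODE and SDE samplers can agree on an interval of noise levels only if the network nearly solves the Fokker--Planck equation there. Every method of closing the gap therefore imposes the constraint that the penalty of \cite{source} imposes directly. Analytic networks meet this constraint by blurring, and symmetric local networks meet it by removing the dependence between pixels. The rates are slow and the constants depend on the network, so the theorems do not predict the size of the effect in a given experiment. They do identify what has to change to avoid it: the way time enters the network, and either the finite receptive field or the gradient structure. We have not determined the cost of matching the two samplers at the final time only.

\appendix
\section{Proof of Lemma~\ref{lem:compare}}

\textbf{Step I: comparison with the Gaussian.} Fix $i$ and $t\le T/2$. Let $E_i^2=\Ex|e_{\Lambda_i}(X_t,t)|^2$, so that $n^{-1}\sum_iE_i^2\le CE(t)^2$. Given the pixels outside $\Lambda_i$, let $\kappa$ be the probability density in $x_{\Lambda_i}$ proportional to $\exp(u)$. Its log-density relative to the corresponding marginal of $G_t$ is $C$-Lipschitz, and hence bounded in absolute value by $C(1+|z_{\Lambda_i}|)$. By \cite{fms}, $\kappa$ satisfies a logarithmic Sobolev inequality with a uniform constant.

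Apply this inequality to the conditional law of $\rho_t$ on $\Lambda_i$, whose score relative to $\kappa$ is $-e_{\Lambda_i}$. Let $\rho^i$ be the marginal of $\rho_t$ on $\Lambda_i$, and let $\bar\kappa$ be the average of $\kappa$ over the outside pixels under $\rho_t$. By convexity of relative entropy,
\[
\int\big(\sqrt{\rho^i}-\sqrt{\bar\kappa}\big)^2\le D_{KL}(\rho^i\,\|\,\bar\kappa)\le CE_i^2 .
\]
All moments of $F_i$ under $\rho^i$ and $\bar\kappa$ are bounded. H\"older's inequality therefore gives
\[
\big|\|F_i\|_{L^2(\rho^i)}-\|F_i\|_{L^2(\bar\kappa)}\big|\le\big\|F_i\big(\sqrt{\rho^i}-\sqrt{\bar\kappa}\big)\big\|_{L^2}\preceq E_i .
\]
The density of $\bar\kappa$ relative to the Gaussian lies between $\exp(\pm C(1+|z_{\Lambda_i}|))$. By H\"older's inequality again, each of $\|F_i\|_{L^2(\bar\kappa)}$ and $\|F_i\|_{L^2(G_t)}$ is $\preceq$ the other. Thus
\begin{equation}\label{eq:compare}
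\|F_i\|_{L^2(G_t)}\preceq\|F_i\|_{L^2(\rho_t)}+E_i,\qquad \|F_i\|_{L^2(\rho_t)}\preceq\|F_i\|_{L^2(G_t)}+E_i .
\end{equation}

\textbf{Step II: from integrals to pointwise bounds.} Write $z$ for $z_{\Lambda_i}$, and let $\varepsilon>0$ satisfy $\int_0^{T/2}t^5\|F_i\|_{L^2(G_t)}^2dt\le\varepsilon^2$. We claim that for every fixed partial derivative $\partial$, possibly of order zero,
\begin{equation}\label{eq:pointwise}
\big[(1+|z|)\,\partial F_i\big]\preceq\varepsilon .
\end{equation}
We may assume that $\varepsilon$ is small. Where $|z|^2>8\log(1/\varepsilon)$, the claim follows from polynomial growth.

At any other point $(z,t)$, apply \eqref{eq:poly} in the coordinates $(z,t)$ with $h=\varepsilon^\eta$. Take $\mathcal C$ to be the product of the ball of radius $h$ about $z$ with an interval of length $3h$ in $[0,T/2]$ that contains $t$. Choose $\mathcal B$ so that time is at least $h$ on it. The standard Gaussian density is at least $c\exp(-|z|^2/2)$ on $\mathcal B$. So the mean of $|F_i|^2$ over $\mathcal B$ is at most $C_\eta h^{-C_0}\varepsilon^2\exp(|z|^2/2)$, with $C_0$ independent of $\eta$. The remainder in \eqref{eq:poly} is at most $C_\eta\varepsilon$ once the Taylor order is large enough. The factors of $|z|$, including those from the change of coordinates, contribute only powers of $\log(1/\varepsilon)$. As $\eta$ is arbitrary, \eqref{eq:pointwise} follows.

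Conversely,
\[
|F_i|^2\le C\big([F_i]^2\exp(|z|^2/2)\big)^{1-\eta}(1+|z|)^{2\eta},
\]
and integrating shows that $\|F_i\|_{L^2(G_t)}\preceq[F_i]$. With \eqref{eq:pointwise} this proves (c). With the second inequality in \eqref{eq:compare} it proves (b). The first inequality in \eqref{eq:compare} and \eqref{eq:pointwise} prove (a). In each case we average over $i$ and $t$ by Jensen's inequality.\qed

\begin{thebibliography}{DDDD23}\small

\bibitem[AGS08]{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem[BKRS15]{bkrs} V. Bogachev, N. Krylov, M. R\"ockner and S. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. AMS, 2015.

\bibitem[BS92]{locking} I. Babu\v ska and M. Suri. On locking and robustness in the finite element method. \emph{SIAM J. Numer. Anal.} 29, 1992.

\bibitem[But30]{butter} S. Butterworth. On the theory of filter amplifiers. \emph{Experimental Wireless and the Wireless Engineer} 7, 1930.

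\bibitem[Che+26]{chen} L. Chen, S. Ghosh, T. Deveney, C. Budd and V. P. Namboodiri. A plug-in interpretation of conditioning in score-based diffusion models. arXiv:2608.19504.

\bibitem[Con26]{cont} R. Cont. Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846.

\bibitem[DDDD23]{daras} G. Daras, Y. Dagan, A. Dimakis and C. Daskalakis. Consistent diffusion models: mitigating sampling drift by learning to be consistent. arXiv:2302.09057.

\bibitem[Dev+23]{source} T. Deveney, J. Stanczuk, L. M. Kreusser, C. Budd and C.-B. Sch\"onlieb. Closing the ODE-SDE gap in score-based diffusion models through the Fokker--Planck equation. arXiv:2311.15996.

\bibitem[FILS78]{fils} J. Fr\"ohlich, R. Israel, E. Lieb and B. Simon. Phase transitions and reflection positivity I. \emph{Comm. Math. Phys.} 62, 1978.

\bibitem[FMS24]{fms} M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations} 63, 2024.

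\bibitem[Got+25]{gottwald} G. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. Tong. Localized diffusion models. arXiv:2505.04417.

\bibitem[HLZG25]{hu} F. Hu, G. Liu, Y. F. Zhang and X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614.

\bibitem[Hol71]{holley} R. Holley. Free energy in a Markovian model of a lattice spin system. \emph{Comm. Math. Phys.} 23, 1971.

\bibitem[HP24]{horvat} C. Horvat and J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. ICLR, 2024.

\bibitem[KAAL22]{karras} T. Karras, M. Aittala, T. Aila and S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.

\bibitem[KG24]{kamb} M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. arXiv:2412.20292.

\bibitem[KR70]{kr} R. Kallman and G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$. In \emph{Inequalities II}, Academic Press, 1970.

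\bibitem[KTV26]{khelifa} N. Khelifa, R. Turner and R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179.

\bibitem[Lai+23]{lai} C.-H. Lai, Y. Takida, N. Murata, T. Uesaka, Y. Mitsufuji and S. Ermon. FP-Diffusion: improving score-based diffusion models by enforcing the underlying score Fokker--Planck equation. ICML, 2023.

\bibitem[Lu+22]{lu} C. Lu, K. Zheng, F. Bao, J. Chen, C. Li and J. Zhu. Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. ICML, 2022.

\bibitem[NMS26]{niemann} O. Niemann, G. Mart\'inez Mu\~noz and A. Su\'arez Gonzalez. An analysis of regularization and Fokker--Planck residuals in diffusion models for image generation. arXiv:2604.15171.

\bibitem[OV00]{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

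\bibitem[Ran95]{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[She+22]{shen} Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi and H. Hassani. Self-consistency of the Fokker--Planck equation. arXiv:2206.00860.

\bibitem[Son+21]{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

\bibitem[Tre16]{trevisan} D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21, 2016.

\bibitem[Zho26]{zhou} Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

\end{thebibliography}

\end{document}
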